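\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vphi}{\bm{\phi}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\hvmu}{\hat{\bm{\mu}}}
\newcommand{\hvbe}{\hat{\bm{\beta}}}

\newtheorem{theorem}{Theorem}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{rmk}[theorem]{Remark}

\title{A short backward error proof of the stability of\\
weight-space Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Greengard, Rachh and Barnett that
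bounds the error in a Gaussian process posterior mean by a uniform kernel
error $\eps$ and a linear solver residual $\rho$. The proof observes that
regression with the approximate kernel is exactly regression with the true
kernel and a small nonzero prior mean. The bounds at data points and at new
targets then follow from one identity, with the original constants and for
all parameter values. No matrix perturbation result is needed. For $N$
observations with noise variance $\sigma^2$, the same identity lowers the
leading term at new targets from $(N/\sigma^2)^2\eps$ to
$\frac12(N/\sigma^2)^{3/2}\eps$. An example shows that the exponent $3/2$ is
optimal under the hypotheses of the theorem.
\end{abstract}

\section{Introduction}
\label{s:intro}

Gaussian process (GP) regression estimates a function $f$ from observations
$\vy=(y_1,\dots,y_N)\tran\in\R^N$ made at points $x_1,\dots,x_N$ of a set
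$D\subseteq\R^d$. Each $y_n$ is modeled as $f(x_n)$ plus independent Gaussian
noise of variance $\sigma^2>0$. The prior on $f$ is $\mathcal{GP}(0,k)$, for a
real symmetric positive semidefinite kernel $k$. The posterior mean is then
\cite[\S2.2]{rw}
\begin{equation}
  \mu(x)=\vk_xA^{-1}\vy, \qquad A:=K+\sigma^2I,
  \label{mu}
\end{equation}
where $\vk_x:=[k(x,x_1),\dots,k(x,x_N)]$ is a \emph{row} vector and $K$ is the
$N\times N$ matrix with rows $\vk_{x_n}$.

For large $N$ this formula is too costly to evaluate directly. A weight-space
method, such as the equispaced Fourier method (EFGP) of Greengard, Rachh and
Barnett \cite{efgp}, replaces $k$ by a kernel of finite rank with uniform
error $\eps$, then solves the resulting linear system to a relative residual
$\rho$. The main theorem of \cite{efgp} bounds the combined effect of these
approximations on $\mu$, both i) at the data points and ii) at a new target.
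That theorem is the subject of this paper.

\subsection{Prior work on stability of the posterior mean}

In geostatistics, Diamond and Armstrong \cite{diamond} related the sensitivity
of kriging under changes of model to the condition number of the kriging
matrix. In machine learning, Cortes, Mohri and Talwalkar \cite[Prop.~1]{cortes}
bounded the change in a kernel ridge prediction when $K$ is replaced by an
approximation $\tilde K$ while $\vk_x$ stays exact. Sutherland and Schneider
\cite[Prop.~9]{ss} allowed $\vk_x$ to change too, and deduced the case $\rho=0$
of bound ii). Their short argument compares the two coefficient vectors by the
resolvent identity, then bounds the spectral norm of $\tilde K-K$ by its
Frobenius norm.

The only proof of the full theorem known to us is the original one
\cite[\S4.3]{efgp}; the companion paper \cite[\S2.1]{anal} quotes the case
$\rho=0$. That proof also compares coefficient vectors. It first establishes
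the equivalence of weight space and function space, a bound on
$\|\tilde K-K\|$, and a perturbation lemma for linear systems. It then
estimates the design matrix through its singular value decomposition and the
norms of $K$ and $\tilde K$, and splits the error in different ways for i)
and ii).

\subsection{Our contribution}

We move the error out of the kernel and into the \emph{prior mean}. Under the
prior $\mathcal{GP}(g,k)$ the posterior mean is \cite[\S2.7]{rw}
\begin{equation}
  g(x)+\vk_xA^{-1}(\vy-\vg), \qquad \vg:=(g(x_1),\dots,g(x_N))\tran.
  \label{prior}
\end{equation}
One substitution shows that an exact weight-space solve returns this very
function, for an explicit $g$ with $|g|\le N\eps/\sigma^2$ when the data have
unit mean square. The dependence of \eqref{mu} on $k$ is nonlinear, which is
why the earlier proofs need a perturbation step. The dependence of
\eqref{prior} on $g$ is affine, so the error can be read off, and one formula
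serves for both i) and ii). Table~\ref{t:proofs} compares the arguments.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & proof in \cite{ss} & proof in \cite{efgp} & this paper\\
\hline
bounds proved & ii) for $\rho=0$ & i) and ii) & i) and ii)\\
matrix perturbation step & resolvent identity & separate lemma & none\\
matrix norms estimated & $\tilde K-K$ & $\tilde K-K,\ K,\ \tilde K,\ \Phi$ & none\\
error decompositions & one, for ii) & one for each part & one for both
\end{tabular}
\caption{Ingredients of three proofs, beyond the eigenvalue bound \eqref{inv}
and the triangle and Cauchy--Schwarz inequalities, which all three use. Here
$\Phi$ is the design matrix.}
\label{t:proofs}
\end{table}

The individual tools are classical. The viewpoint is Wilkinson's backward
error analysis \cite{higham}. Formula \eqref{prior} has the form of Matheron's
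update rule, which Wilson et al.\ \cite[\S3]{wilson} use to carry errors in
prior samples over to posterior samples. Two one-line identities below,
$\Phi^*\vy=B\Phi^*\va$ and $I-KA^{-1}=\sigma^2A^{-1}$, also underlie the
equivalence lemma and the cancellation at data points in \cite{efgp}. For
$\rho=0$ our error formula could alternatively be derived from the resolvent
identity. What we add is the choice of $g$, which makes the intermediate
results unnecessary, and the optimal exponent to which it leads.

\subsection{Outline of this paper}

Section~\ref{s:setup} defines the approximation. Section~\ref{s:main} states
and proves the theorem. Section~\ref{s:sharp}, on which that proof does not
depend, gives the improved bound and the example. Section~\ref{s:conc}
discusses extensions.

\section{Approximate kernel factorization and the weight-space system}
\label{s:setup}

Let $\phi_1,\dots,\phi_M:D\to\C$ be any functions; in EFGP they are scaled
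complex exponentials with equispaced frequencies. Collect them in the row
vector $\vphi_x:=[\phi_1(x),\dots,\phi_M(x)]$, and let $\Phi$ be the
$N\times M$ matrix with rows $\vphi_{x_n}$. The approximate kernel is
$\tilde k(x,x'):=\vphi_x\vphi_{x'}^*$, so the row vector $\vphi_x\Phi^*$ has
entries $\tilde k(x,x_n)$. We assume
\begin{equation}
  |k(x,x')|\le1, \qquad |\tilde k(x,x')-k(x,x')|\le\eps,
  \qquad \text{for all } x,x'\in D.
  \label{kererr}
\end{equation}
The computed posterior mean is $\hat\mu(x):=\vphi_x\hvbe$, where
$\hvbe\in\C^M$ is any vector satisfying
\begin{equation}
  B\hvbe=\Phi^*\vy+\vr, \qquad \|\vr\|\le\rho\|\Phi^*\vy\|,
  \qquad B:=\Phi^*\Phi+\sigma^2I.
  \label{resid}
\end{equation}

As in \eqref{prior}, the column of values of a scalar function at
$x_1,\dots,x_N$ is denoted by the same letter in bold. The norm $\|\cdot\|$ is
Euclidean. Our only matrix estimate is that, for Hermitian positive
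semidefinite $P$ and any vector $\mathbf{v}$,
\begin{equation}
  \|(P+\sigma^2I)^{-1}\mathbf{v}\|\le\sigma^{-2}\|\mathbf{v}\|,
  \label{inv}
\end{equation}
which holds because every eigenvalue of $P+\sigma^2I$ is at least $\sigma^2$.

\section{Error analysis}

\subsection{Error at data points and at new targets}
\label{s:main}

\begin{theorem}[Stability of posterior means; Greengard, Rachh and Barnett]
\label{t:main}
Let $\vy\ne\mathbf{0}$, $\sigma>0$ and $\eps,\rho\ge0$, assume \eqref{kererr}
and \eqref{resid}, and write $\kappa:=N/\sigma^2$.

\noindent i) At the data points,
\begin{equation}
  \frac{\|\hvmu-\vmu\|}{\|\vy\|}\;\le\;\kappa(\eps+\rho+\eps\rho).
  \label{data}
\end{equation}
ii) At every target $x\in D$,
\begin{equation}
  \frac{|\hat\mu(x)-\mu(x)|}{\|\vy\|/\sqrt N}
  \;\le\;\kappa^2\eps+\kappa(\eps+\rho+\eps\rho).
  \label{new}
\end{equation}
\end{theorem}

\begin{proof}
Scale $\vy$, $\hvbe$ and $\vr$ together so that $\|\vy\|=\sqrt N$. Write
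$\vy=(\Phi\Phi^*+\sigma^2I)\va$, and define
\[
  g(x):=(\vphi_x\Phi^*-\vk_x)\va, \qquad p(x):=\vphi_xB^{-1}\vr .
\]
Then $\Phi^*\vy=B\Phi^*\va$ and $\vy-\vg=A\va$. Using these in turn,
\begin{equation}
  \hat\mu(x)-p(x)\;=\;\vphi_x\Phi^*\va\;=\;g(x)+\vk_xA^{-1}(\vy-\vg),
  \label{backward}
\end{equation}
and subtracting \eqref{mu} leaves
\begin{equation}
  \hat\mu(x)-\mu(x)\;=\;p(x)+g(x)-\vk_xA^{-1}\vg .
  \label{error}
\end{equation}

By \eqref{kererr} we have $\|\vphi_x\|^2=\tilde k(x,x)\le1+\eps$, hence
$\|\Phi^*\vy\|\le\sum_n|y_n|\,\|\vphi_{x_n}\|\le N\sqrt{1+\eps}$. Also, the
entries of $\vphi_x\Phi^*-\vk_x$ have size at most $\eps$. So Cauchy--Schwarz
and \eqref{inv} give, for all $x\in D$,
\begin{equation}
  |g(x)|\le\sqrt N\eps\,\frac{\|\vy\|}{\sigma^2}=\kappa\eps,
  \qquad
  |p(x)|\le\sqrt{1+\eps}\,\frac{\|\vr\|}{\sigma^2}\le\kappa(1+\eps)\rho .
  \label{small}
\end{equation}

At the data points \eqref{error} reads
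$\hvmu-\vmu=\vp+(I-KA^{-1})\vg=\vp+\sigma^2A^{-1}\vg$. This has norm at most
$\|\vp\|+\|\vg\|\le\sqrt N\kappa(\eps+\rho+\eps\rho)$, which proves i). At any
target, the last term of \eqref{error} has size at most
$\sqrt N\sigma^{-2}\|\vg\|\le\kappa^2\eps$, which with \eqref{small} proves ii).
\end{proof}

Equation \eqref{backward} is the backward error statement from the
Introduction: apart from the solver's contribution $p$, the computed mean is
\eqref{prior}. (If $\tilde k$ is not real then $g$ may be complex, which does
not affect the algebra.)

\begin{rmk}[Comparison with the printed statement]
Theorem~\ref{t:main} has the constants of \cite{efgp} and corrects two slips
of notation. First, the residual equation is printed there with the
$N\times N$ matrix $\Phi\Phi^*+\sigma^2I$ acting on $\hvbe\in\C^M$; the
weight-space matrix $B$ is meant. Second, the target is written there as
$x\in\R^d$, although the standing assumption \cite[\S2]{efgp}, used in that
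proof, is $x\in D=[0,1]^d$. We allow any set $D$ on which \eqref{kererr}
holds, and some such restriction is necessary. Indeed, take the
squared-exponential kernel with $N=1$, $y_1=1$ and $\rho=0$. In EFGP $\hat\mu$
is periodic while $\mu$ decays, so $\sup_{\R^d}|\hat\mu-\mu|\ge\hat\mu(x_1)$,
which tends to $1/(1+\sigma^2)$ as $\eps\to0$.
\end{rmk}

\subsection{The optimal exponent at new targets}
\label{s:sharp}

The term $\kappa^2\eps$ came from bounding the norm of the kriging weights
$\vw:=\vk_xA^{-1}$ by $\sqrt N/\sigma^2$. These weights belong to the exact
problem, and obey a second bound familiar from Tikhonov regularization
\cite[Ch.~2]{kirsch}, namely $\|\vw\|\le1/(2\sigma)$. We include its proof.

\begin{pro}[Improved bound at new targets]
\label{p:better}
In \eqref{new}, the term $\kappa^2\eps$ may be replaced by
$\frac12\kappa^{3/2}\eps$.
\end{pro}

\begin{proof}
Since $\vk_x=\vw K+\sigma^2\vw$, the prior variance of
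$f(x)-2\sum_nw_nf(x_n)$ is
\[
  k(x,x)-4\vk_x\vw\tran+4\vw K\vw\tran\;=\;k(x,x)-4\sigma^2\|\vw\|^2 .
\]
This is nonnegative, so $\|\vw\|\le1/(2\sigma)$. By \eqref{small}, the last
term of \eqref{error} therefore satisfies
$|\vw\vg|\le\sqrt N\kappa\eps/(2\sigma)=\frac12\kappa^{3/2}\eps$.
\end{proof}

This is an improvement whenever $\kappa>1/4$. No smaller power of $\kappa$ is
possible, even when $\tilde k$ is obtained by truncating a Fourier series.

\begin{pro}[Sharpness of the exponent]
\label{p:lower}
There are arbitrarily large $\kappa$ such that, for each $0<\eps\le1/\kappa$,
some instance of Theorem~\ref{t:main} with $D=[0,1]$, $\rho=0$ and
translation-invariant $k$ and $\tilde k$ has
\[
  \frac{|\hat\mu(1)-\mu(1)|}{\|\vy\|/\sqrt N}\;\ge\;\tfrac19\kappa^{3/2}\eps .
\]
\end{pro}

\begin{proof}
For an integer $q\ge1$ take
\[
  N=2,\quad x_1=\tfrac12+\tfrac1{4q},\quad x_2=\tfrac12-\tfrac1{4q},\quad
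  \vy=(1,-1)\tran,\quad \sigma=\sin\tfrac{\pi}{4q}.
\]
Then $\|\vy\|=\sqrt N$, and $\kappa=2/\sigma^2\ge4$ tends to infinity with $q$.
Set
\[
  \tilde k(x,x')=\tfrac12\cos\pi(x-x'), \qquad
  k(x,x')=\tilde k(x,x')+\eps\cos2\pi q(x-x').
\]
Both kernels are positive semidefinite, $\tilde k$ has the basis functions
$\frac12e^{\pm\pi ix}$, and \eqref{kererr} holds since $\eps\le1/4$. The
identity $\cos(u-v)-\cos(u+v)=2\sin u\sin v$ gives
\[
  \vk_x\vy=\sigma\sin\pi(x-\tfrac12)+2\eps\sin2\pi q(x-\tfrac12).
\]
Evaluating at $x_1$ and $x_2$ shows that $K\vy=(\sigma^2+2\eps)\vy$.
Evaluating at $x=1$ then gives $\mu(1)=\sigma/(2\sigma^2+2\eps)$. By the first
equality in \eqref{backward}, $\hat\mu$ is given by \eqref{mu} with $\tilde k$
in place of $k$, so the same calculation with $\eps=0$ gives
$\hat\mu(1)=1/(2\sigma)$. Finally, since $\eps\le\sigma^2/2$,
\[
  \hat\mu(1)-\mu(1)=\frac{\eps}{2\sigma(\sigma^2+\eps)}
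  \ge\frac{\eps}{3\sigma^3}=\frac{\kappa^{3/2}\eps}{6\sqrt2}
  \ge\frac{\kappa^{3/2}\eps}{9}. \qedhere
\]
\end{proof}

\section{Conclusions and generalizations}
\label{s:conc}

Treating kernel error as a change of prior mean reduces the stability theorem
of \cite{efgp} to the identity \eqref{error} and the two scalar bounds
\eqref{small}. Nothing about Fourier bases was used, so the proof also covers
random features, Nystr\"om features, and any other basis satisfying
\eqref{kererr}.

The identity also locates the extra error at new targets. The last term of
\eqref{error} has size at most $\kappa\eps\sum_n|w_n|$. Thus, wherever the
exact kriging weights have a bounded absolute sum, the error at a new target
obeys the bound \eqref{data} up to a constant factor. This may account for the
similar errors at data points and new targets observed in \cite[\S5]{efgp}.
The example in Proposition~\ref{p:lower} extrapolates from two close points
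with a periodic kernel, and does not exclude such behavior for well-spread
points and squared-exponential or Mat\'ern kernels. We have not estimated the
weights in that setting.

\end{document}
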